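\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{Short Proofs of Convergence Rates for\\
Attractive-Repulsive MCMC Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent\textbf{Abstract:}
Jiang et al.\ showed that a Metropolis-Hastings algorithm for an
attractive-repulsive particle in the plane is geometrically ergodic, with
explicit minorization and drift constants. From these they obtained a bound
of $39{,}900{,}000/n$ for its ergodic averages by shift-coupling. We give a
short proof of their theorem, with every constant kept or improved, from one
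formula for the radial transition density. We then replace shift-coupling by
a maximum principle, which yields $2{,}000{,}000/n$. Two accompanying
statements in their paper need correction. We give counterexamples to both,
and short proofs of corrected versions.
\end{quote}

\section{Introduction}

A user of Markov chain Monte Carlo (MCMC) would like a guarantee that a run
of a given length is long enough. Such guarantees usually come from
minorization and drift conditions, and even for small examples they can take
pages to establish. In this paper we return to an example of Jiang, Liu, Lou,
Rosenthal, Shangguan, Wang and Wu~\cite{J}, and show that most of that work
can be avoided.

\subsection{The Attractive-Repulsive Model}

The model of \cite{J} gives particles $x_i\in\R^2$ the unnormalised density
\begin{equation}\label{model}
\pi(x)=\exp\Big(-c_1\sum_i\|x_i\|-c_2\sum_{i<j}\|x_i-x_j\|^{-1}\Big),
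\qquad c_1,c_2>0 .
\end{equation}
Two versions are studied there: three particles in a square, and one particle
in the whole plane, repelled by a second one fixed at the origin. We take the
main theorem of \cite{J} to be its Theorem~2, on the unbounded version,
together with the numerical convergence bound derived from it. We prove both
at full strength.

Our Theorems~1--3 are numbered to match those of \cite{J}. Theorems~1 and~3
of \cite{J} are false as printed, so ours are corrected versions. The
corrections preserve all of the numerical convergence bounds stated in
\cite{J}.

\subsection{Background about Minorization and Drift}

Let $P$ be a Markov kernel on $\X$ with stationary distribution $\pi$. We
write $Pf(x)=\int f(y)\,P(x,dy)$ and
$\|\mu-\mu'\|=\sup_S|\mu(S)-\mu'(S)|$. A \emph{minorization condition} on a
set $C$ is an inequality
\begin{equation}\label{minor}
P^{n_0}(x,\cdot)\ge\epsilon\,Q(\cdot),\qquad x\in C,
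\end{equation}
where $n_0\ge1$, $0<\epsilon\le1$ and $Q$ is a probability measure. A
\emph{drift condition} is an inequality
\begin{equation}\label{drift}
PV\le\lambda V+b\,\one_C ,
\end{equation}
where $0<\lambda<1$, $0\le b<\infty$, and $V:\X\to[1,\infty]$ is finite
$\pi$-a.e. We quote one textbook result \cite[Theorem~15.0.1]{MT}. As in
\cite{J}, its only use is to deduce the last sentence of Theorem~2 from the
rest. No explicit bound depends on it.

\begin{proposition}
Suppose $P$ is $\phi$-irreducible and aperiodic, and satisfies \eqref{minor}
and \eqref{drift} with $V$ finite. Then $P$ is geometrically ergodic: there
are $K<\infty$ and $\gamma<1$ with
$\|P^n(x,\cdot)-\pi\|\le K\,V(x)\,\gamma^n$ for all $x$ and $n$.
\end{proposition}

\subsection{Relation to Earlier Work}

The only earlier proof of Theorem~2 that we know is the one in \cite{J}. It
estimates proposal and acceptance probabilities separately. For the
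minorization this takes five auxiliary annuli and four numerical acceptance
bounds, and for the drift on $C$ it takes a case analysis and an integral
near the singularity. We multiply the two factors first. Their product is at
least $1/(2e)$ for every move we need, which gives the minorization. It also
shows at once that $PV\le\frac54V$, which gives the drift on~$C$.

We keep from \cite{J} the annulus on which the transitions overlap, and the
estimate for outward moves in the tail. Pairing inward with outward moves is
a device of Mengersen and Tweedie~\cite{MeT}. The drift function
$\pi^{-1/2}$, and bounds such as $PV\le\frac54V$, are familiar for symmetric
proposals \cite{RT,FMRR}.

The quantitative bound of \cite{J} extends the shift-coupling argument of
Roberts and Rosenthal~\cite{RR97}. It constructs two chains with coin flips,
controls their return times by a supermartingale, and sums the tails of the
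coupling times. We instead bound a single supremum (Lemma~1). Estimates of
the same type are known for Poisson's equation; see Glynn and Meyn~\cite{GM},
Herv\'e and Ledoux~\cite{HL}, and especially Glynn, Lin and Liu~\cite{GLL},
who treat general $n_0$ by regeneration. The idea of avoiding return times,
by comparing a test function with a Lyapunov function on and off the small
set, comes from Hairer and Mattingly~\cite{HM}. Their contraction theorem
needs a larger small set than the one in Theorem~2, whereas Lemma~1 has no
such requirement.

\subsection{Organisation of the Paper}

Sections~2 and~3 state the results for the square and for the plane.
Section~4 states the bound for ergodic averages and evaluates it. Section~5
gives the two counterexamples, and Section~6 contains the proofs. The main
theorem is proved in Sections~6.2 and~6.3, and the bound for ergodic averages
in Section~6.4.

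\section{The Square: Uniform Ergodicity}

Let $\X$ consist of the triples of distinct points of $U=[0,1]^2$, with
target \eqref{model}. One iteration visits particles $1,2,3$ in turn. For
each, it proposes a uniform point of $U$ and applies the Metropolis rule.

\begin{theorem}
Let $\epsilon=e^{-4.25c_1-19.76c_2}$. Then
$\|P(x,\cdot)-P(x',\cdot)\|\le1-\epsilon$ for all $x,x'\in\X$. Hence the
chain is uniformly ergodic, with
$\|P^n(x,\cdot)-\pi\|\le(1-\epsilon)^n$.
\end{theorem}

This $\epsilon$ exceeds the value $0.48\,e^{-8.49c_1-19.76c_2}$ of \cite{J}.
When $c_1=c_2=1/10$ we get $\epsilon>0.09$, so $49$ iterations bring the
distance below $0.01$, compared with $163$ there.

\begin{remark}
Theorem~1 of \cite{J} asserts \eqref{minor} with $C=\X$ and $n_0=1$, which
fails for every $\epsilon>0$ (Section~5.1). The pairwise substitute above is
pseudo-smallness in the sense of \cite{RR01}.
\end{remark}

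\section{The Plane: Geometric Ergodicity}

Now let $\X=\R^2\setminus\{0\}$, write $r_x=\|x\|$, and take the target
density proportional to $e^{-H(r_x)}$, where $H(r)=r+1/r$. From $x$, the
algorithm proposes a point $y$ uniformly from the annulus
\[
B_x=\{y:\ |r_x-1|<r_y<r_x+1\},
\]
which has area $4\pi r_x$. It accepts with the Metropolis-Hastings
probability
\[
\alpha(x,y)=\min\Big\{1,\ \frac{r_x\,e^{H(r_x)}}{r_y\,e^{H(r_y)}}\Big\}.
\]
(The origin is omitted because it is never proposed and has no proposal of
its own.) Put
\[
V(x)=e^{H(r_x)/2},\qquad
C=\{x:\tfrac14\le r_x\le4\}=\{V\le e^{17/8}\}.
\]

\begin{theorem}
This chain has the following properties.

\noindent\textbf{(a)} For some probability measure $Q$,
\[
P^2(x,\cdot)\ \ge\ \frac{1}{256e^2}\,Q(\cdot)
\ \ge\ (3.5\times10^{-5})\,Q(\cdot),\qquad x\in C .
\]
\textbf{(b)} On all of $\X$,
\[
PV\ \le\ 0.995\,V+(e^{2.7}-0.995)\,\one_C .
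\]
On $C$, both $PV$ and $P^2V$ are at most $e^{21/8}<e^{2.7}$.

\noindent Consequently the chain is geometrically ergodic.
\end{theorem}

This contains Theorem~2 of \cite{J}. The constant $1/(256e^2)$ is about $15$
times the one given there. The bound on $P^2V$ is an addition, needed in the
next section.

\section{Quantitative Bounds without Coupling}

For a chain with $X_0\sim\nu$, let
\[
D_n=\Big\|\frac1n\sum_{k=1}^n\Prob(X_k\in\cdot)-\pi(\cdot)\Big\| .
\]

\begin{theorem}
Let $P$ be any Markov kernel with stationary distribution $\pi$ which
satisfies \eqref{minor} and \eqref{drift}. Suppose $P^{n_0}V\le A$ on $C$,
where $1\le A<\infty$. Put $L=\log(1/\lambda)$ and
$\kappa=n_0+(\log A)/L$. Then for all $n\ge1$,
\begin{equation}\label{new}
nD_n\le\frac{2(1-\epsilon)\kappa}{\epsilon}+2(n_0-1)
+\frac1L\Big(2+\log\E_\nu(V)+\log\frac b{1-\lambda}\Big).
\end{equation}
In particular, whenever $0<r<1$ and $\rho:=\lambda^{1-n_0r}A^r<1$,
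\begin{equation}\label{old}
nD_n\le\frac{2(1-\epsilon)^r}{1-(1-\epsilon)^r}
+\frac{\lambda^{-n_0}\rho}{1-\rho}\Big(\E_\nu(V)+\frac b{1-\lambda}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Theorem~3 of \cite{J} is \eqref{old} with $A=\sup_CPV$ and with $C$ a
sublevel set of $V$. For $n_0=1$ this is covered by our statement. For
general $n_0$ that choice of $A$ makes \eqref{old} false (Section~5.2).
\end{remark}

We apply \eqref{new} to the chain of Section~3 started at $(1,0)$, so that
$\E_\nu(V)=e$. Theorem~2 allows $n_0=2$, $1/\epsilon=256e^2<1892$,
$\lambda=0.995$, $b=e^{2.7}-0.995$ and $A=e^{21/8}$. Then $1/L<200$,
$\kappa<527$ and $b/(1-\lambda)<e^8$. Hence
\[
D_n\ \le\ \frac{2\cdot1891\cdot527+2+200\cdot11}{n}
\ <\ \frac{2{,}000{,}000}{n},
\]
which improves the bound $39{,}900{,}000/n$ of \cite{J}.

\section{Two Counterexamples}

This section explains the two changes of statement. It is not used in the
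proofs.

\subsection{One-step minorization in the square}

Suppose the chain of Section~2 has $P(x,\cdot)\ge\epsilon Q(\cdot)$ for all
$x$. Given $z\in U$, let $x_2=z$, and put $x_1,x_3$ at two corners at
distance at least $1/2$ from $z$. Then $\pi(x)\ge1/K$, where
$K=e^{3\sqrt2c_1+6c_2}$. For an integer $k\ge3$, the first particle can
finish within $1/k$ of $z$ only by accepting a proposal there, so
\[
\epsilon\,Q\{y:\|y_1-z\|\le1/k\}\le Ke^{-c_2k}.
\]
Since $k^2$ such discs cover $U$, we get $\epsilon\le Kk^2e^{-c_2k}\to0$.
The argument in \cite{J} keeps the particles apart at the end of a scan, but
not in the intermediate configurations.

\subsection{The constant $A$}

For $0<\delta\le0.01$, consider the chain on $\{0,1,2\}$, started at $1$,
with
\[
P=\begin{pmatrix}1&0&0\\ \delta&0.99-\delta&0.01\\ 0&0.001&0.999\end{pmatrix},
\qquad V=(1,1,2),\qquad C=\{V\le1\}.
\]
Let $\pi=Q$ be the point mass at $0$. Then \eqref{drift} holds with
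$\lambda=0.9995$ and $b=1$, and $\sup_CPV=1.01$. Also \eqref{minor} holds
with $n_0=10$ and $\epsilon=9\delta$, because
$P^{10}(1,\{0\})\ge\delta\sum_{k=0}^90.98^k\ge9\delta$.

With $A=1.01$ and $r=1/30$ we have $\rho^{30}=1.01\lambda^{20}<1$. As
$\delta\to0$, the right side of \eqref{old} is then at most
$2/(r\epsilon)+O(1)=20/(3\delta)+O(1)$. But the mean absorption time is
$11/\delta$, so $nD_n\to11/\delta-1$ as $n\to\infty$. This violates
\eqref{old} for small $\delta$. The step at fault in \cite{J} is in its
Lemma~1(b), where an $n_0$-step expectation is bounded by a one-step
expectation.

\section{Proofs of the Theorems}

\subsection{Proof of Theorem 1}

Subtract $1/\sqrt2$ from each inverse distance in \eqref{model}. This does
not change the chain, and each energy term is still nonnegative. So a move is
accepted with probability at least $e^{-u}$, where $u$ is the sum of the
terms involving the particle's new position. Multiplying over the three
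moves, both $P(x,dy)$ and $P(x',dy)$ dominate $e^{-G(y)}dy$, where
\[
G(y)=3\sqrt2\,c_1+c_2\sum_{i<j}\Big(\frac1{\|y_i-y_j\|}
+\frac1{\min\{\|y_i-x_j\|,\|y_i-x'_j\|\}}-\sqrt2\Big).
\]
For $y$ uniform on $U^3$, the first fraction has mean
\[
8\int_0^{\pi/4}\!\!\int_0^{\sec\theta}(1-t\cos\theta)(1-t\sin\theta)\,dt\,d\theta
=4\log(1+\sqrt2)-\tfrac43(\sqrt2-1)<2.98 .
\]
The second exceeds $t$ only on two discs of radius $1/t$, so its mean is at
most $\int_0^\infty\min\{1,2\pi/t^2\}\,dt=2\sqrt{2\pi}<5.02$. Thus $G$ has
mean at most $3\sqrt2\,c_1+3(8-\sqrt2)c_2$, and Jensen's inequality gives
$\int e^{-G}\ge\epsilon$. This is the first claim. It implies that $P$
shrinks the oscillation of a bounded function by a factor $1-\epsilon$.
Applying this $n$ times to an indicator function gives the second. \qed

\subsection{Proof of Theorem 2 (a)}

From radius $r$, the proposed radius $s$ has density $s/(2r)$ on
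$I_r=(|r-1|,\,r+1)$. Multiplying by $\alpha$, accepted moves have radial
density
\begin{equation}\label{p}
p(r,s)=\tfrac12\min\big\{s/r,\ e^{H(r)-H(s)}\big\},\qquad s\in I_r,
\end{equation}
and their direction is uniform and independent of $s$. Note also that
\begin{equation}\label{H}
H(s)-H(r)=(s-r)\,\theta,\qquad\text{where }\theta=1-\frac1{rs}.
\end{equation}

Suppose $s\ge1$ and $|s-r|<1$. Then $s\in I_r$ and $s/r>1/2$. By \eqref{H},
$H(s)-H(r)$ is less than $1$ if $s\ge r$, and negative otherwise. Therefore
\begin{equation}\label{low}
p(r,s)\ge\frac1{2e}\qquad\text{whenever } s\ge1,\ |s-r|<1 .
\end{equation}

Now let $\frac14\le r\le4$ and $2<u<\frac94$. The radii $s$ within distance
$1$ of both $r$ and $u$ all exceed $1$, and form an interval of length
$2-|r-u|$. So
\[
\int p(r,s)\,p(s,u)\,ds\ \ge\ \frac{2-|r-u|}{4e^2}
\ \ge\ \frac{\min\{u-2,\ \frac94-u\}}{4e^2}.
\]
The last numerator does not depend on $r$, and has integral $1/64$ over
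$(2,\frac94)$. Take $Q$ to be the rotation-invariant law with radial density
proportional to it. \qed

\subsection{Proof of Theorem 2 (b)}

Write $r=r_x$, and let $v=e^{(H(s)-H(r))/2}$ be the factor by which a move to
radius $s$ multiplies $V$. Rejections leave $V$ unchanged, so by \eqref{p},
\begin{equation}\label{PV}
\frac{PV(x)}{V(x)}=1+\frac12\int_{I_r}(v-1)\min\{s/r,\ v^{-2}\}\,ds .
\end{equation}

\medskip\noindent\textbf{Case 1:} $x\in C$.
Since $(v-1)/v^2\le\frac14$ and $I_r$ has length at most $2$, \eqref{PV}
gives $PV\le\frac54V$ on all of $\X$. So on $C$, both $PV$ and $P^2V$ are at
most $\frac{25}{16}e^{17/8}<e^{21/8}$. As $V\ge1$, the drift inequality on
$C$ follows.

\medskip\noindent\textbf{Case 2:} $r<\frac14$.
Here $\frac34<s<\frac54$, so $H(s)\le\frac{25}{12}$, while
$H(r)>\frac{17}4$. Thus $v<1/e$. Every proposal is accepted, because
$re^{1/r}>\frac14e^4>\frac54e^{25/12}$. Hence $PV(x)\le V(x)/e$.

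\medskip\noindent\textbf{Case 3:} $r>4$.
Write $s=r\pm t$ with $0<t<1$. By \eqref{H}, $v=e^{\pm\theta t/2}$ with
$0<\theta<1$. At $s=r+t$, the integrand in \eqref{PV} is at most
$e^{-t/2}-e^{-t}$, since $(v-1)/v^2$ increases on $[1,2]$. At $s=r-t$, the
integrand is $-(1-v)s/r$, and concavity of $z\mapsto1-e^{-z}$ gives
\[
(1-v)\frac sr\ \ge\ (1-e^{-t/2})\,\frac{\theta s}r
\ =\ (1-e^{-t/2})\Big(1-\frac tr-\frac1{r^2}\Big)
\ \ge\ (1-e^{-t/2})\Big(\frac{15}{16}-\frac t4\Big).
\]
Integrate both bounds over $0<t<1$. With $w=e^{-1/2}>0.6065$, we obtain
\[
\frac{PV(x)}{V(x)}\le1+\frac12\Big[(1-w)^2-\Big(\frac{3w}8-\frac1{16}\Big)\Big]
<1+\frac{0.1549-0.1649}2=0.995 .
\]
This proves (b).

\medskip
Finally, by \eqref{p} the chain can move from any point to a radius above
$1$. By \eqref{low} it can then reach the annulus $\{1<r_y<2\}$, and from
anywhere in that annulus it can enter any subset $S$ of it with positive area
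in one step. So $P^n(x,S)>0$ for all large $n$. The chain is therefore
$\phi$-irreducible and aperiodic, and Proposition~1 applies. \qed

\subsection{Proof of Theorem 3}

Fix a measurable set $S$. Let $g=\sum_{k=0}^{n-1}P^k\one_S-c$, with the
constant $c$ chosen so that $\E_Q(g)=0$. Then
$|Pg-g|=|P^n\one_S-\one_S|\le1$, so Lemma~1 below gives
\begin{equation}\label{key}
|Pg|\le\frac{(1-\epsilon)\kappa}\epsilon+n_0-1+\frac{1+\log V}L .
\end{equation}
By stationarity,
\[
\sum_{k=1}^n\Prob(X_k\in S)-n\,\pi(S)=\E_\nu(Pg)-\E_\pi(Pg).
\]
So \eqref{new} follows from \eqref{key}, Jensen's inequality, and the
standard bound $\E_\pi(V)\le b/(1-\lambda)$. To check the last of these,
iterate \eqref{drift} to get
\[
\E_\pi(V\wedge N)=\E_\pi\big(P^k(V\wedge N)\big)
\le\E_\pi\big((\lambda^kV)\wedge N\big)+\frac b{1-\lambda},
\]
and let $k\to\infty$, then $N\to\infty$.

We deduce \eqref{old} term by term. Since $\rho=\lambda^{1-r\kappa}<1$, we
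have $\kappa<1/r$ and $\rho\ge\lambda$. For $\epsilon<1$, Bernoulli's
inequality $(1-\epsilon)^{-r}\le1+r\epsilon/(1-\epsilon)$ then gives
\[
\frac{(1-\epsilon)\kappa}\epsilon\le\frac{(1-\epsilon)^r}{1-(1-\epsilon)^r},
\]
and for $\epsilon=1$ both sides vanish. For $z=\E_\nu(V)$ and for
$z=b/(1-\lambda)$,
\[
n_0-1+\frac{1+\log z}L=\frac{1+\log(\lambda^{1-n_0}z)}L
\le\frac{\lambda^{1-n_0}z}{1-\lambda}
\le\frac{\lambda^{-n_0}\rho}{1-\rho}\,z .
\]
Adding these estimates gives \eqref{old}. \qed

\bigskip
It remains to prove the maximum principle which takes the place of the
coupling.

\begin{lemma}
Under the hypotheses of Theorem~3, every bounded measurable $g$ with
$\E_Q(g)=0$ and $|Pg-g|\le1$ satisfies \eqref{key}.
\end{lemma}

\begin{proof}
Note that $|P^{k+1}g-P^kg|\le1$ for all $k\ge0$. Fix $0<\ell<L$, and put
\[
h=Pg,\qquad W=(\log V)/\ell\ge0,\qquad M=\sup_\X\,(h-W).
\]
The number $M$ is finite, since $h$ is bounded and $W$ is finite somewhere.

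Off $C$, Jensen's inequality and \eqref{drift} give $PW\le W-L/\ell$, so
\[
h\ \le\ 1+Ph\ \le\ 1+M+PW\ \le\ W+M-(L/\ell-1).
\]
As $L/\ell>1$, the supremum $M$ can be approached only on $C$. Hence
$M\le\sup_Ch$.

For $x\in C$, the nonnegative measure $R=P^{n_0}(x,\cdot)-\epsilon Q$ has
mass $1-\epsilon$, and $\int V\,dR\le A$. Integrating
$\log V\le\log A-1+V/A$ gives
$\ell\int W\,dR\le(1-\epsilon)\log A+\epsilon$. Also
$P^{n_0}g(x)=\int g\,dR$, and $g\le1+h\le1+M+W$. Therefore
\[
h(x)\le n_0-1+\int g\,dR
\le n_0-1+(1-\epsilon)(1+M)+\frac{(1-\epsilon)\log A+\epsilon}\ell .
\]
The right side is thus at least $M$, which rearranges to
\[
M\le\frac{1-\epsilon}\epsilon\Big(n_0+\frac{\log A}\ell\Big)+n_0-1+\frac1\ell .
\]
Substitute this in $h\le M+W$ and let $\ell\uparrow L$. The same argument
applies to $-g$.
\end{proof}

\end{document}
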